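# One-time quantum signatures without reusable signatures, relative to a classical oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum computers offer candidate digital signatures whose public keys are classical measurement records and whose security may not need one-way functions. These keys can be used only once. Classically that restriction is inessential, because Rompel's theorem turns any one-time signature into a reusable one. We show that this fails for quantum algorithms relative to a classical oracle. Our oracle admits efficiently verifiable one-time signatures with classical keys, exponentially secure against quantum adversaries with classical advice. Yet every uniform scheme with classical public keys and signatures can be forged once its messages are one bit longer than its public key. The forger needs one signature and runs in time polynomial in that of the honest parties. Hence no such polynomial-time scheme is many-time secure, even if the signer keeps a quantum state. In contrast, with no oracle and against non-uniform adversaries, one-way puzzles do yield stateful many-time signatures if the verifier is unbounded.

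---

A public key is useful because it can be distributed once and then authenticate any number of messages. In classical cryptography this needs no extra assumption. A one-time signature implies a one-way function, and the constructions of Lamport, Naor and Yung, and Rompel turn any one-way function into a many-time signature [1–3].

Niroula *et al.* [4] recently proposed signatures whose public keys are classical shadows of random circuits, building on Ref. [5]. Their scheme needs no quantum communication and is conjectured not to need one-way functions. It is a one-time scheme, and its verification takes exponential time, although forgery is conjectured to take much longer. They show that one-time signatures with inefficient verification are equivalent to one-way puzzles [6]. The same equivalence holds with efficient verification on both sides [7], and efficient verification for specific ensembles has since been investigated [8].

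In this work we ask whether signatures of this kind can be made reusable. We show that no relativizing transformation does so while keeping forgery superpolynomially more expensive than honest use. This holds even if verification is efficient to begin with. If the verifier may be more powerful than the forger, a general transformation exists.

## Digital signatures

We consider quantum algorithms that publish classical public keys and classical signatures. Our main result, Theorem 1 of the Supplementary Material (SM), gives a single Boolean oracle with two properties.

First, one-time signatures exist, with the same syntax as in Ref. [4]. The secret key is a random string that selects circuits, the public key consists of measurement records of their output states, and a signature reveals some of the circuits. Here the states are phase states measured in a fixed basis, and a record is checked with one oracle query.

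Second, an $\ell$-bit public key cannot securely sign $\ell+1$ bits. Given a signature on one random message, a forger signs a different message with probability at least $1/6$. The forger's time is polynomial in the scheme's own running time, whatever that time is. The length bound is tight up to a factor $O(\log^2\lambda)$, where $\lambda$ is the security parameter.

Theorem 2 shows that the restriction on the verifier is necessary. If verification is unbounded, one-way puzzles are equivalent to stateful many-time signatures.

## Earlier separations

Morimae and Yamakawa extend one-time signatures to a number of messages fixed in advance, using correspondingly longer keys [9]. Coladangelo and Mutreja separate many-time signatures with quantum public keys from pseudorandom states, using a quantum oracle [10].

Closer to our setting, Chen, Wang and Xie show that classical equivalences between basic primitives break down under classical communication, with an oracle under which efficiently verifiable puzzles survive [11]. Barhoush and Behera separate public-key encryption from quantum-computable one-way functions [12]. We know Refs. [11, 12] only in part, and claim no priority for a quantum-oracle version of our separation. Wang later observed that separations between such primitives had relied on quantum oracles, and asked for classical ones [13].

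The classical oracles that we know of do not distinguish one-time from many-time signatures. That of Kretschmer, Qian and Tal has quantum-computable one-way functions, and so has both [14]. That of Cakan has $\mathsf P=\mathsf{QCMA}$, and so has neither when public keys and signatures are classical and verification is efficient [15]. We need an oracle that defeats every signature on long messages while leaving some efficiently checkable search problems hard.

## Outlook

Our result does not refute the no-learning conjecture of Ref. [4]. It shows that reusable shadow signatures with a superpolynomial gap between honest use and forgery need more than black-box use of a one-time scheme. One could instead use the structure of random circuits, or a stronger assumption such as a form of collision resistance for shadows.

We do not exclude a fixed polynomial gap, and the exponent in our attack is very large. It remains open whether the attack extends to quantum signatures, and whether Theorem 2 holds for stateless signers.

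## Methods

The oracle hides a sparse set of strings, which we call *tokens*, in the Fourier spectrum of a random table. Anyone can sample a random token or test whether a string is one, but completing a given partial token is hard. This uses Fourier sampling as in Ref. [16]. A sparse set also underlies the spectral construction of Ref. [17].

The table could itself serve as a hash function, so we add a recursive search oracle, in the tradition of Ref. [18]. The main new ingredient is that the search runs in a *smoothed* world. There, tokens are mixed with many decoys, oracle bits are replaced by analytic functions, and maxima are replaced by the soft maximum familiar from differential privacy [19]. Hiding planted structure in noise is also used, differently, in Ref. [15].

Analyticity implies that an efficient algorithm can favor any set of tokens by at most a polynomial factor per token, apart from an event of small probability. A related bound for a single Fourier sample appears in Ref. [20].

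The forger first learns the tokens that the verifier examines, as in the classical attack of Barak and Mahmoody [21]. A decomposition from the study of sunflowers [22] then shows that these tokens and a pool of fresh ones suffice to sign a second message. The search oracle finds that signature.

---

# Supplementary Material

## I. Definitions and main theorems

Circuits use Clifford and $T$ gates, together with queries $|c,v\rangle\mapsto(-1)^{cO(v)}|c,v\rangle$ to an oracle $O:\{0,1\}^*\to\{0,1\}$. We call $v$ a *position*. The *size* of a circuit is the length of its description, which bounds its numbers of gates and wires. Constants in $O(\cdot)$ are absolute. For numbers $x_z$ and a finite set $A$, we write $x^A=\prod_{z\in A}x_z$.

**Definition 1 (Signature scheme).** A scheme consists of quantum algorithms $(\mathsf{Gen},\mathsf{Sign},\mathsf{Ver})$ whose circuits are printed by a Turing machine.

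- $\mathsf{Gen}(1^\lambda)$ outputs $\mathsf{pk}\in\{0,1\}^{\ell(\lambda)}$ and a secret key, which may be quantum.
- $\mathsf{Sign}$ takes the secret key and $m\in\{0,1\}^{L(\lambda)}$. It outputs a classical signature $\sigma$ and may update the secret key.
- $\mathsf{Ver}(\mathsf{pk},m,\sigma)$ accepts or rejects.

The scheme is *complete* if honest signatures are rejected with negligible probability. It is *one-time secure* if no efficient adversary, given $\mathsf{pk}$ and a signature on one chosen message, signs a new message with non-negligible probability. It is *many-time secure* if this holds for any polynomial number of adaptively chosen classical messages.

The *cost* of a scheme is the time needed to print the circuits for key generation, one signature and its verification. In a polynomial-time many-time scheme, the $r$th signature and its verification may take time $\mathrm{poly}(\lambda,r)$.

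**Theorem 1.** *There are an oracle $O:\{0,1\}^*\to\{0,1\}$ and a constant $c>0$ such that the following hold relative to $O$.*

*(a) For every polynomial $L$ there is a complete polynomial-time scheme for $L$-bit messages, with a uniformly random classical secret key and deterministic classical signing and verification. For large $\lambda$, every quantum circuit of size at most $2^{c\lambda}$ breaks its one-time security with probability at most $2^{-c\lambda}$. The circuit may depend on $O$.*

*(b) Every complete scheme with $L>\ell$ has a uniform quantum forger whose time is polynomial in $\lambda$ and the cost of the scheme. Given $\mathsf{pk}$, a uniformly random message and its signature, the forger signs a different message with probability at least $1/6$, for all large $\lambda$.*

*(c) No complete polynomial-time scheme for $\lambda$-bit messages is many-time secure.*

A *one-way puzzle* [6] is an efficient quantum sampler of a classical puzzle and answer, together with a possibly inefficient verifier. The sampled answer is accepted except with negligible probability, and finding an accepted answer from the puzzle alone is hard.

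**Theorem 2.** *Consider non-uniform quantum polynomial-time adversaries, with quantum advice allowed, and no oracle. One-way puzzles exist if and only if there is a complete, many-time secure, stateful scheme for $\lambda$-bit messages with classical keys and signatures, polynomial-time key generation and signing, and unbounded verification.*

We draw $O$ at random and prove that Theorem 1 holds with probability one.

## II. The oracle

Define *levels* $j\ge0$ by $t_0=256$ and $t_{j+1}=t_j^2$, and put $\eta_j=t_j^{-12}$. When the level is fixed we write $t$ and $\eta$. A *level-$j$ circuit* makes at most $t$ queries, each of length at most $t$.

There are three kinds of positions, distinguished by a two-bit tag. The oracle is zero on all other strings. All the variables $\alpha,\omega,\xi$ below are independent.

**Membership positions.** For $n\ge1$ and $z\in\{0,1\}^{4n}$, let $\alpha_z$ be uniform on $[0,1]$, and write $n(z)=n$. Call $z$ a *token* if $\alpha_z<2^{-3n}$. Let $S_n$ be the set of these tokens and $S=\bigcup_nS_n$. Set $O(z)=1$ exactly for tokens.

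Call $z$ a *level-$j$ candidate* if $\alpha_z<\max(\eta_j,2^{-3n})$. A candidate that is not a token is a *decoy*. The *prefix* of $z$ is its first $n$ bits, and the *suffix* is the rest.

**Thresholds.** Each position $v$ of the other two kinds has a real *bias* $\beta_v$, defined below. It also has a threshold $\omega_v\in\mathbb R$ with density $\frac13e^{-\mathrm{dist}(\omega,[0,1])}$. Set
$$O(v)=\mathbf 1[\omega_v<\beta_v].$$
For $\beta_v\in[0,1]$, this bit is $1$ with probability $(1+\beta_v)/3$. Define noisy thresholds $\omega_{v,j}=\omega_v+(\eta_j/t_j)\xi_{v,j}$, where $\xi_{v,j}$ has density $\frac12e^{-|\xi|}$.

**Table positions.** For $u\in\{0,1\}^{4n}$, let
$$\beta_u=\frac12+\delta_n\sum_{z\in S_n}(-1)^{u\cdot z},\qquad \delta_n=\frac{2^{-n/2}}n .$$

**Search positions.** These are defined by induction on the level. Let $s(y)=1/(1+e^{-y})$. On positions of length at most $t_j$, define the *smoothed oracle*
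$$\tilde O_j(v)=\begin{cases}\mathbf 1[v\text{ is a level-}j\text{ candidate}]&\text{for membership positions},\\ s\big((\beta_v-\omega_{v,j})/\eta_j\big)&\text{for table and search positions},\\0&\text{otherwise.}\end{cases}$$
A query to it applies the phase $e^{i\pi c\tilde O_j(v)}$.

A level-$j$ search position is a pair $(C,r)$ of $t$-bit strings. Suppose $C$ describes a level-$j$ circuit with a classical input $x$ of at most $t$ bits. Let $p_C(x)$ be its acceptance probability with oracle $\tilde O_j$. The bias of $(C,r)$ is
$$\beta_C=t^{-2}\ln\mathbb E_x\exp\big(t^2p_C(x)\big),$$
where $x$ is uniform. For other $C$ the bias is zero. These positions have length $2t_j+2\in(t_j,t_{j+1}]$, so the induction is well founded.

The bias $\beta_C$ lies in $[0,1]$ and is within $1/t$ of $\max_xp_C(x)$. Average $3O(C,r)-1$ over the first $t^4$ strings $r$. Hoeffding's inequality and a union bound over $C$ give the following.

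> **Search property.** Except with probability $e^{-\Omega(t^2)}$, this average is within $2/t$ of $\max_xp_C(x)$ for every valid $C$ at level $j$.

The *level-$j$ view* consists of the candidate sets and noisy thresholds of all levels up to $j$. Two facts follow from the construction.

- Given the view, $\tilde O_j$ depends on the tokens only through the table biases.
- Call $z$ *long* if $2^{n(z)}\ge t^{12}$. Given the view, the long level-$j$ candidates are tokens independently, with probabilities $\rho_z=t^{12}2^{-3n(z)}\le 2^{-2n(z)}$.

*Fourier sampling* at index $n$ means preparing $2^{-2n}\sum_u(-1)^{O(u)}|u\rangle$ over the table positions and measuring every qubit in the $X$ basis.

**Lemma 1 (Sampling).** *Almost surely, for all large $n$, the tokens in $S_n$ have distinct suffixes and number $(1+o(1))2^n$. Fourier sampling returns each of them with probability $(\frac49+o(1))2^{-n}/n^2$.*

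*Proof.* The expected number of pairs of tokens with equal suffixes is at most $2^{5n}2^{-6n}$. The size of $S_n$ follows from a Chernoff bound.

For $u\ne0$, the sum $\sum_{z\in S_n}(-1)^{u\cdot z}$ has mean zero and variance at most $2^n$. By Bernstein's inequality and a union bound, $\beta_u\in[0,1]$ for all $u\neq0$, except with probability $e^{-\Omega(n^2)}$.

Given such an $S_n$, the amplitude $2^{-4n}\sum_u(-1)^{O(u)+u\cdot z}$ of a token $z$ has mean $-\frac23\delta_n+O(2^{-3n})$. By Hoeffding's inequality, all amplitudes are within $2^{-n}$ of their means except with doubly exponentially small probability. Apply the Borel–Cantelli lemma. ∎

The *token sampler* takes $n^3$ Fourier samples and returns the first that passes a membership query. It fails with probability $e^{-\Omega(n)}$ and returns each token with probability at most $2^{1-n}$.

## III. Properties of the smoothed oracle

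Consider a circuit with $q$ queries. To *sample a query*, run it up to a uniformly chosen query and measure the position register. Let $w$ be the resulting distribution. The hybrid argument [23] and the Cauchy–Schwarz inequality bound the distance between the final states under two phase oracles $\phi,\phi'$:
$$\|\psi-\psi'\|\le q\Big(\sum_vw(v)\,|\phi(v)-\phi'(v)|^2\Big)^{1/2}.\tag{1}$$
Here $w$ may be computed under either oracle. The left side bounds the total variation distance between the outputs.

Fix a level $j\ge1$. A position of length at most $t$ is a *defect* if it is a decoy, or if it is a table or search position with $|\omega_v-\beta_v|\le t\eta$. The level is *quiet* if $|\xi_{v,j}|<t$ for all table and search positions of length at most $t$. This fails with probability at most $2(2/e)^t$.

**Lemma 2 (Defects).** *Condition on $S$, on the level-$(j-1)$ view, and on the values of $O$ up to length $t$. Then positions are defects independently, each with probability at most $t^{-4}$.*

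*If the level is quiet, then $|\tilde O_j(v)-O(v)|\le e^{1-t}$ away from defects, and every table or search position of length at most $t$ satisfies*
$$\big|e^{i\pi\tilde O_j(v)}-(-1)^{O(v)}\big|^2\le7\sin^2\big(\pi\tilde O_j(v)\big).\tag{2}$$

*Proof.* The tokens and the view determine all biases up to length $t$. Each further condition concerns a single threshold, so independence is preserved. A non-token is a level-$j$ candidate with conditional probability at most $\eta_j/\eta_{j-1}=t^{-6}$.

Given its earlier noisy copies, $\omega_v$ has a density $g$ on $\mathbb R$ whose logarithm is Lipschitz with constant
$$\Gamma=1+\sum_{i<j}t_i^{13}\le2t^{13/2}.$$
The bit $O(v)$ restricts $\omega_v$ to one side of $\beta_v$. That side has mass at least $g(\beta_v)/\Gamma$. Its part within $t\eta=t^{-11}$ of $\beta_v$ has mass at most $3t^{-11}g(\beta_v)$. The ratio is at most $6t^{-9/2}\le t^{-4}$.

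On a quiet level, $|\omega_{v,j}-\omega_v|<\eta$. Hence $d=|\tilde O_j(v)-O(v)|$ is at most $s(1)<3/4$ at table and search positions, and at most $s(1-t)$ away from defects. The left side of (2) equals $\sin^2(\pi d)/\cos^2(\pi d/2)$, and $\cos^2(3\pi/8)>1/7$. ∎

To *patch* $\tilde O_j$ on a set of positions means to replace its values there by fixed bits.

**Lemma 3 (Comparison).** *The following hold at all large levels.*

*(a) For a fixed level-$j$ circuit, the output distributions under $O$ and $\tilde O_j$ have expected total variation distance at most $3/t$. If the circuit outputs at most $t$ positions, then under $\tilde O_j$ it outputs a defect with probability at most $4/t$, averaged over the oracle.*

*(b) Let $T\le t$, and fix at most $2^T$ level-$j$ circuits with at most $T$ queries each. Except with probability $O((2/e)^T)$, each circuit has a set $H$ of at most $T$ defects with the following property. Its final state under $O$ is within $3T^{-1/2}$ of its final state under $\tilde O_j$ patched on $H$ with the values of $O$.*

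*Proof.* Let $w$ be the query distribution under $O$. It is fixed by the conditioning in Lemma 2.

(a) The expected $w$-mass of the defects is at most $t^{-4}$. By (1), the expected distance is at most $2/t+e^{-\Omega(t)}$. Under $O$, the output contains a defect with probability at most $t^{-3}$, which gives the second claim.

(b) Let $Y$ be the sum of $\min(1,T^4w(v))$ over the defects $v$. It is a sum of independent variables in $[0,1]$, with $\mathbb EY\le1$. Thus $\mathbb Ee^Y\le e^2$ and $\Pr[Y>T]\le e^{2-T}$. Take a union bound over the circuits.

If $Y\le T$, the set $H$ of defects with $w(v)>T^{-4}$ has at most $T$ elements, and the other defects have mass at most $T^{-3}$. On a quiet level, (1) gives the claim. ∎

**Lemma 4 (Analyticity).** *Fix the level-$j$ view, and regard the table biases up to length $t$ as a free real vector $f$. Let $F(f)$ be a level-$j$ search bias, or the final state of a level-$j$ circuit under $\tilde O_j$, possibly patched. For each real $f$, the map $h\mapsto F(f+h)$ extends holomorphically to complex $h$ with $\|h\|_\infty<t^{-32}$, and there*
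$$\|F(f+h)-F(f)\|\le t^{32}\|h\|_\infty .$$

*Proof.* We use induction on $j$. Every bias up to length $t$ is a table bias or a search bias of a lower level. So it is holomorphic in $h$ and moves by at most $t^{16}\|h\|_\infty$. The argument of $s$ therefore moves by at most $\theta=t^{28}\|h\|_\infty\le t^{-4}$.

Since $|s'(y)|\le1/3$ for $|\mathrm{Im}\,y|\le1$, each query operator moves by at most $2\theta$ in norm. A final state $\Psi$ then moves by at most $(1+2\theta)^t-1\le4t\theta$, which proves the claim for states.

An acceptance probability extends holomorphically as $\langle\Psi(f+\bar h)|\Pi|\Psi(f+h)\rangle$, where $\Pi$ is the accepting projector. It moves by at most $12t\theta$. The ratio of the values of $\mathbb E_x\exp(t^2p_C(x))$ at $f+h$ and at $f$ is thus a convex combination of numbers within $24t^3\theta\le1/2$ of $1$. Its principal logarithm is holomorphic, with modulus at most $48t^3\theta$. Hence $\beta_C$ moves by at most $48t\theta\le t^{32}\|h\|_\infty$. ∎

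## IV. Security of one-time signatures

> **Protocol 1 (One-time signature at index $n$).**
>
> - $\mathsf{SKGen}$: Choose uniform $k_{i,e}\in\{0,1\}^n$ for $i\in[L]$ and $e\in\{0,1\}$.
> - $\mathsf{PKGen}$: Sample tokens $z_{i,e}\in S_n$ and publish $\mathsf{pk}_{i,e}=z_{i,e}\oplus(k_{i,e}\|0^{3n})$.
> - $\mathsf{Sign}$: Output $\sigma=(k_{i,m_i})_{i\in[L]}$.
> - $\mathsf{Ver}$: Accept if $\mathsf{pk}_{i,m_i}\oplus(\sigma_i\|0^{3n})$ is a token for every $i$.

Equivalently, $\mathsf{pk}_{i,e}$ is an $X$-basis measurement record of the phase state after the Pauli $Z$ gates specified by $k_{i,e}$, postselected on passing verification.

**Lemma 5 (Completing a token is hard).** *Almost surely, for all large $n$, every circuit of size at most $2^{n/300}$ that is given the suffix of a sampled token finds its prefix with probability $O(2^{-n/400})$.*

*Proof.* Choose the level with $2^{n/200}\le t<2^{n/100}$. Fix a circuit and a patch on at most $t$ positions. There are at most $2^{2t^2}$ such choices. Condition on the view and on the tokens outside $S_n$.

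Let $q_S(z)$ be the probability that the circuit maps the suffix of $z$ to its prefix, under the patched smoothed oracle with token set $S$. For every $S$ we have $\sum_{z\in\{0,1\}^{4n}}q_S(z)\le2^{3n}$.

Put $k=t^{14}$. Suppose a set $A\subseteq S_n$ of size $k$ has $q_S(z)\ge1/t$ for all $z\in A$. Removing $A$ changes the table biases by at most $k\delta_n\le t^{-36}$. By Lemma 4, $q_{S\setminus A}(z)\ge1/(4t)$ for all $z\in A$.

We count the sets with this last property. For a set $A$ of $k$ long candidates and any nonnegative function $G$, independence and $\rho_z\le1/2$ give
$$\mathbb E\big[\mathbf 1_{A\subseteq S}\,G(S)\big]\le2^k\rho^A\,\mathbb E\big[\mathbf 1_{A\cap S=\emptyset}\,G(S\cup A)\big].\tag{3}$$
For each $S$, at most $4t2^{3n}$ strings have $q_S(z)\ge1/(4t)$. The expected number of sets is therefore at most $(8t^{13})^k/k!\le2^{-k}$. By a union bound, except with probability $2^{2t^2-k}$, every choice of circuit and patch has fewer than $k$ tokens with $q_S(z)\ge1/t$.

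Now apply Lemma 3(b), with $T=t$, to the experiments that sample a token, run an adversary on its suffix, and output both the token and the guess. Passing to the patched smoothed oracle changes the success probability, and also the distribution of the token, by $O(t^{-1/2})$. The true success probability is thus at most
$$O(t^{-1/2})+1/t+k2^{1-n}=O(2^{-n/400}).$$
The exceptional probabilities are summable in $n$. ∎

*Proof of Theorem 1(a).* Take $n=\lambda$. Completeness follows from Lemma 1.

For security we use Lamport's reduction [1]. Given a suffix $y$, guess a pair $(i,e)$ and set $\mathsf{pk}_{i,e}=r\|y$ for uniform $r$. Generate the other entries honestly, and answer the signing query unless $m_i=e$. A forgery uses some entry that was not opened, and the guess hits such an entry with probability at least $1/(2L)$. Since suffixes are distinct, $r\oplus\sigma_i$ is then the required prefix. Lemma 5 gives the bound. ∎

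Taking $n=\lceil\log^2\lambda\rceil$ still gives security against polynomial-size circuits, with a key of $O(L\log^2\lambda)$ bits. This is the tightness claimed in the main text.

## V. Tokens produced by efficient algorithms

**Lemma 6 (Spread).** *Let $Q$ be large. Fix a circuit with at most $Q$ queries whose output includes a list $E$ of at most $Q$ positions. Suppose all its queries and listed positions have length at most $Q$. Let $\mu$ be its output distribution under $O$, and let $B$ be the set of tokens in $E$. Put*
$$\varepsilon_z=\min\big(1,\;Q^{270}2^{-n(z)}\big).$$
*There is an oracle-dependent measure $\nu\le\mu$, of expected total mass $1-O(1/Q)$, such that $\nu(A\subseteq B)\le\varepsilon^A$ for every set $A$ of tokens.*

*Proof.* Choose the level with $Q\le t<Q^2$. Condition on the view and on the tokens that are not long. Let $U$ be the set of long candidates of length at most $t$. Write $N_z=2^{n(z)}$ and $\delta_z=\delta_{n(z)}$, and define
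$$W=\sum_{z\in U}\rho_zN_z(2t^{33}\delta_z)^4 .$$
Averaging over the view gives $\mathbb EW\le16t^{132}\sum_nn^{-4}$. So $W\le16t^{133}$ except with probability $2/t$. In the exceptional case take $\nu=0$.

Let $\Psi(S)$ be the final state under $\tilde O_j$, with measurements deferred, and let $\tilde\mu$ be its output distribution. Let $\Pi_A$ project onto outputs with $A\subseteq E$. For $1\le k\le t$ we bound
$$M_k=\mathbb E\sum_{A\subseteq S\cap U,\ |A|=k}N^A\,\tilde\mu(A\subseteq E)^2 .$$
By (3),
$$M_k\le2^k\,\mathbb E\sum_{A\subseteq U\setminus S,\ |A|=k}(\rho N)^A\,\|\Pi_A\Psi(S\cup A)\|^4 .\tag{4}$$

For fixed $S$, expand in finite differences:
$$\Psi(S\cup A)=\sum_{I\subseteq A}\Delta_I,\qquad \Delta_I=\sum_{J\subseteq I}(-1)^{|I\setminus J|}\Psi(S\cup J).$$
Adding a token $z$ shifts the table biases by a vector $e_z$ with $\|e_z\|_\infty=\delta_z$. Thus $\Delta_I$ is the integral over $[0,1]^I$ of the mixed derivative of $\Psi$ in the directions $(e_z)_{z\in I}$. By Lemma 4, $\|\Psi\|\le2$ on the polydisc of radii $(2t^{33}\delta_z)^{-1}$ around each point of this cube. Cauchy's estimate gives
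$$\|\Delta_I\|\le2\prod_{z\in I}2t^{33}\delta_z .\tag{5}$$

By the power-mean inequality,
$$\|\Pi_A\Psi(S\cup A)\|^4\le8^k\sum_{I\subseteq A}\|\Delta_I\|^2\,\|\Pi_{A\setminus I}\Delta_I\|^2 .$$
The vector $\Delta_I$ does not depend on $A\setminus I$. Since $|E|\le t$, the operator $\sum_{|J|=r}\Pi_J$ has norm at most $t^r$. We sum first over $J=A\setminus I$, using $\rho_zN_z\le1$, and then over $I$, using (5). For large $t$, (4) becomes
$$M_k\le16^{k+1}\sum_{i=0}^kt^{k-i}W^i\le t^{134k}.$$

Call a nonempty set $A$ of long tokens *popular* if $\tilde\mu(A\subseteq E)>t^{135|A|}/N^A$. The expected $\tilde\mu$-probability that $E$ contains a popular set is at most
$$\sum_{k\ge1}t^{-135k}M_k=O(1/t).$$
Delete these outputs from $\tilde\mu$, and let $\nu$ be the pointwise minimum of the result and $\mu$. Lemma 3(a) gives the claim about its mass.

Every token with $\varepsilon_z<1$ is long, and $t^{135}\le Q^{270}$. The bound for $A$ therefore follows from the bound for $\{z\in A:\varepsilon_z<1\}$. ∎

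**Lemma 7 (A second message).** *Let $\nu$ be a measure of total mass $|\nu|\le1$ on finitely many outcomes. Each outcome specifies $\mathsf{pk}\in\{0,1\}^\ell$, a message $m$ and a set $B$ of at most $Q$ tokens. Suppose that for all $m_0$ and $A$,*
$$\nu(m=m_0,\ A\subseteq B)\le2^{-\ell-1}\varepsilon^A .\tag{6}$$
*Let $P$ contain each token that occurs in an outcome independently, with probability at least $p_z=\min(1,Q^2\varepsilon_z)$.*

*Then there is a set of outcomes of mass at least $|\nu|-3/4$ with the following property. For each $(\mathsf{pk},m,B)$ in it, with probability $1-O(1/Q)$ over $P$, the support of $\nu$ contains an outcome $(\mathsf{pk},m',B')$ with $m'\ne m$ and $B'\subseteq B\cup P$.*

*Proof.* For each $\mathsf{pk}$, start with the set $\Omega$ of outcomes having that key. While $\nu(\Omega)\ge\frac342^{-\ell}$, choose $A$ to maximize
$$\nu(\Omega,\ A\subseteq B)/\varepsilon^A,$$
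and remove from $\Omega$ the outcomes with $A\subseteq B$. Call them a *part* with *core* $A$. The outcomes left over, for all keys together, have mass at most $3/4$.

Let $\nu_A$ be $\nu$ conditioned on a part. By maximality, $\nu_A(J\subseteq B)\le\varepsilon^J$ for every $J$ disjoint from $A$. Comparison with the empty set shows that the part has mass at least $\frac342^{-\ell}\varepsilon^A$. By (6), every message has $\nu_A$-probability at most $2/3$.

Fix an outcome $(\mathsf{pk},m,B)$ in the part, and let $\nu'$ be $\nu_A$ conditioned on the message differing from $m$. Then $\nu'(J\subseteq B')\le3\varepsilon^J$ for $J$ disjoint from $A$. By monotonicity we may assume that the inclusion probabilities of $P$ equal $p_z$. Put
$$Z=\mathbb E_{B'\sim\nu'}\big[\mathbf 1[B'\setminus A\subseteq P]\,/\,p^{B'\setminus A}\big].$$
Then $\mathbb EZ=1$. For independent $B',B''\sim\nu'$,
$$\mathbb EZ^2=\mathbb E_{B'}\sum_{J\subseteq B'\setminus A}\nu'(J\subseteq B'')\prod_{z\in J}\Big(\frac1{p_z}-1\Big)\le\Big(1+\frac3{Q^2}\Big)^Q,$$
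because $\varepsilon_z(1/p_z-1)\le Q^{-2}$. Chebyshev's inequality gives $\Pr[Z=0]=O(1/Q)$. If $Z>0$, the required outcome exists, since $A\subseteq B$. ∎

## VI. Forging messages longer than the key

Fix a scheme with $L>\ell$. Let $T$ be the least power of two that is at least $\lambda^3$, the cost of the scheme, and the length of $(\mathsf{pk},m,\sigma)$. Pad $\mathsf{Ver}$ to exactly $T$ queries. Put $Q=T^9$ and $\kappa=T^{-6}$.

### A. The test circuit

An input accepted in the smoothed world might depend on defects. The following circuit penalizes such inputs. It is specified by $\mathsf{pk}$ and a list $K$ of tokens. On input $(m',\sigma')$ it performs one of three tests.

1. With probability $\kappa$, it runs $\mathsf{Ver}(\mathsf{pk},m',\sigma')$ and returns the result.
2. With probability $(1-\kappa)/2$, it samples a query $v$ of this verification. It runs a Hadamard test on two consecutive queries to $v$, and rejects on outcome $1$.
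3. With probability $(1-\kappa)/2$, it samples two queries independently. It rejects if both equal the same membership position $z\notin K$ and the oracle answers $1$ at $z$.

Under $\tilde O_j$, let $a$ be the rejection probability of $\mathsf{Ver}$ and let $\tilde w$ be its query distribution. The test circuit then rejects with probability
$$\kappa a+\frac{1-\kappa}2(b+c_K),\tag{7}$$
where
$$b=\sum_v\tilde w(v)\sin^2\big(\pi\tilde O_j(v)\big),\qquad c_K=\sum_{\text{candidates }z\notin K}\tilde w(z)^2 .$$

### B. The forger

> **Protocol 2 (Forgery from $\mathsf{pk},m,\sigma$).**
>
> 1. Sample $T^7$ queries of $\mathsf{Ver}^O(\mathsf{pk},m,\sigma)$. Let $E$ be their list and $B$ the set of tokens in it.
> 2. Build a pool $P$. For each $n$ with $2^n\le2Q^{272}$, find all of $S_n$ by exhaustive search. For each larger $n\le Q$, take a Poisson number of Fourier samples with mean $Q^{275}$ and keep the tokens. Abort if one of these numbers exceeds $2Q^{275}$.
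> 3. Form the test circuit for $K=B\cup P$, modified to reject whenever $m'=m$.
> 4. Fix the bits of $(m',\sigma')$ one at a time. At each step, estimate the maximum acceptance probability for both values of the next bit, using the search property, and keep the better value.

Step 4 uses the least level $j$ for which $t$ exceeds $Q^2$ and the largest possible size of these circuits. This level depends only on $T$, and $t=T^{O(1)}$. The forger therefore runs in time $T^{O(1)}$. Below, $a,b,c_K$ refer to this level. Lemma 6 uses a lower level in its proof, but its conclusion concerns the true oracle.

By Lemma 1, the Poisson sampling finds the tokens of $S_n$ independently, each with probability at least
$$1-\exp\big(-Q^{273}2^{-n}/3\big)\ge Q^{272}2^{-n}.$$
So $P$ is as required in Lemma 7, up to an exponentially small probability of aborting.

### C. Analysis

*Proof of Theorem 1(b).* Consider the experiment that chooses $m$ uniformly, generates keys, signs $m$, and performs step 1. It makes at most $Q$ queries. Let $\mu$ be the distribution of its outcome $(\mathsf{pk},m,\sigma,E)$ under $O$. Let $\epsilon$ be the probability that the honest signature is rejected under $O$.

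We exclude a constant number of events over the choice of oracle, each of probability $O(T^{-1/2})$. The first is failure of the search property.

*Honest signatures pass the test.* Call an outcome *good* if $a\le1/16$ and $b+c_B\le\kappa/8$ on input $(m,\sigma)$.

First run the experiment under $\tilde O_j$, and average over the oracle as well. Lemma 3(a), applied to one further sampled query, and Lemma 2 give $\mathbb Eb=O(1/t)$. Also
$$c_B\le\sum_{v\notin E}\tilde w(v)^2+\mathbf 1[E\text{ contains a decoy}].$$
The first term has conditional expectation $\sum_v\tilde w(v)^2(1-\tilde w(v))^{T^7}\le T^{-7}$. The second has expectation at most $4/t$. By Markov's inequality, outside an excluded event, the mean of $b+c_B$ for the fixed oracle is $O(\kappa T^{-1/2})$.

Next apply Lemma 3(a) to the experiment followed by one verification. Outside another excluded event, its true and smoothed distributions differ by $O(T^{-1/2})$. The smoothed mean of $a$ is then at most $\epsilon+O(T^{-1/2})$. Markov's inequality now shows that good outcomes have $\mu$-mass $1-O(\epsilon+T^{-1/2})$.

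*A second message passes the test.* Apply Lemma 6 separately for each fixed $m$. Average the resulting measures over $m$, and restrict the average to good outcomes. This gives a measure $\nu\le\mu$ that satisfies (6), because $L\ge\ell+1$. Outside an excluded event, its mass is $1-O(\epsilon+T^{-1/2})$.

Given the oracle, $P$ is independent of the experiment. By Lemma 7, with probability at least $1/4-O(\epsilon+T^{-1/2})$ there is a good outcome with the same public key, a different message, and $B'\subseteq K$. For its message and signature, $c_K\le c_{B'}$. By (7), the circuit of step 3 rejects this input with probability at most $\kappa/8$.

Each bit fixed in step 4 lowers the maximum acceptance probability by at most $4/t$. The forger's output is therefore rejected with probability at most $\kappa/8+4T/t\le\kappa/4$. For this output,
$$m'\ne m,\qquad a\le1/4,\qquad b+c_K\le\kappa .\tag{8}$$

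*The true verifier accepts.* Apply Lemma 3(b) to the at most $2^T$ circuits obtained by fixing the input of $\mathsf{Ver}$, and exclude its failure event. Let $H$ be the set of defects for the forger's output. The true verification is within $3T^{-1/2}$ of the verification under $\tilde O_j$ patched on $H$.

The list $K$ contains only tokens, so every decoy lies outside it. By Cauchy–Schwarz, the decoys in $H$ have $\tilde w$-mass at most $\sqrt{Tc_K}$. Exclude the event that the level is not quiet. By (1), (2) and (8), removing the patch changes the final state by at most
$$T\big(7b+4\sqrt{Tc_K}\big)^{1/2}=O(T^{-1/4}).$$
So whenever (8) holds, $\mathsf{Ver}^O$ accepts with probability at least $3/4-o(1)$.

*Fixing the oracle.* The excluded events have total probability $O(\lambda^{-3/2})$, which is summable. There are countably many schemes. Almost surely, therefore, every scheme avoids its excluded events for all large $\lambda$.

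If a scheme is complete relative to the chosen oracle, then $\epsilon=o(1)$. The forger then succeeds with probability at least $\frac14\cdot\frac34-o(1)>\frac16$. ∎

*Proof of Theorem 1(c).* Take a complete polynomial-time many-time scheme with $\ell$-bit public keys. Sign $m\in\{0,1\}^{\ell+1}$ by signing the pairs $(i,m_i)$ in order. This is a complete scheme of polynomial cost with $L>\ell$, so part (b) forges it. A signature on $m'\ne m$ contains a signature on a pair that was never signed. ∎

## VII. Many-time signatures with unbounded verification

We use the following result of Khurana and Tomer [6], formulated in Ref. [7] as the existence of non-uniform EFID pairs. Adversaries are as in Theorem 2.

> If one-way puzzles exist, there are a polynomial $p$, an efficient quantum sampler $G(1^\lambda,i,e)$ of classical strings, with $i\in[p(\lambda)]$ and $e\in\{0,1\}$, and a sequence $i^*(\lambda)$ with the following property. The distributions $G(1^\lambda,i^*,0)$ and $G(1^\lambda,i^*,1)$ are computationally indistinguishable, and have statistical distance at least $1/2$ for large $\lambda$.

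Let $\mathsf{Enc}_i$ encode each bit $e$ of a string by $\lambda$ samples of $G(1^\lambda,i,e)$. Call $i$ *decodable* if its two distributions have distance at least $1/2$. An unbounded verifier can determine which indices are decodable. For these, maximum-likelihood decoding errs with probability at most $(\sqrt3/2)^\lambda$ per bit, by the Bhattacharyya bound.

We also use a one-time authentication code in the style of Wegman and Carter [24]. For a key $k=(x,y)\in\mathbb F_{2^\lambda}^2$ and a message $w\in\mathbb F_{2^\lambda}^d$, let
$$\mathsf{Tag}_k(w)=y+\sum_{h=1}^dw_hx^h .$$
Given at most one tag under a uniform key, the tag of a different message can be guessed with probability at most $d2^{-\lambda}$. The key length does not grow with $d$, so one key can authenticate the encoding of the next.

> **Protocol 3 (Many-time signature).** Run the following independently for every $i\in[p(\lambda)]$.
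>
> - $\mathsf{Gen}$: Choose a uniform key $k_0$ and publish $c_0=\mathsf{Enc}_i(k_0)$.
> - $\mathsf{Sign}$: For the $r$th message $m_r$, choose a uniform $k_r$. Compute $c_r=\mathsf{Enc}_i(k_r)$ and $\tau_r=\mathsf{Tag}_{k_{r-1}}(m_r,c_r)$. Output the chain $(m_h,c_h,\tau_h)_{h\le r}$.
> - $\mathsf{Ver}$: For every decodable $i$, check that the chain is nonempty and ends with the claimed message. Decode its keys and check all its tags. Accept if all checks pass.

*Proof of Theorem 2.* Completeness follows from the decoding bound.

For security, consider the chain for $i^*$ in an accepted forgery. Its last message was never signed. So there is a first index $r$ at which its pair $(m_r,c_r)$ differs from the honest pair, or at which the honest chain has ended. Its entry $c_{r-1}$ is honest, and decodes to $k_{r-1}$ except with negligible probability. The adversary has thus produced a valid tag under $k_{r-1}$ on a new message.

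For each fixed $r$, an experiment that knows the keys can check this event efficiently. Replace $c_{r-1}$ by an encoding of the zero string. By a hybrid argument, with $i^*$ and $r$ as advice, the probability of the event changes negligibly. After the replacement, the adversary's view depends on $k_{r-1}$ through at most one tag. The event therefore has probability at most $\mathrm{poly}(\lambda)2^{-\lambda}$. A union bound over $r$ proves security.

Conversely, a secure scheme gives a one-way puzzle. The puzzle is the public key, and the answer is a signature on $0^\lambda$. ∎
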